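# On the global convergence of the fixed-stepsize primal-dual algorithm for distributed GNE seeking: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine for which Lipschitz convex coupling constraints the discrete-time distributed primal-dual algorithm for generalized Nash equilibrium (GNE) seeking is globally convergent under a fixed stepsize. This happens exactly when the constraints satisfy Slater's condition at infinity: along some ray, no affine constraint increases and every other constraint decreases at a linear rate. Under this condition, a small fixed stepsize yields convergence from all initial conditions in strongly monotone games. When it fails, every small stepsize produces a periodic orbit in some potential game whose constants do not depend on the stepsize. For bounded feasible sets, with no Lipschitz assumption, global convergence holds if and only if all constraints are affine. The criterion depends neither on the communication graph nor on the use of correction steps. It also leads to an explicit, globally convergent fixed-stepsize algorithm for arbitrary smooth convex constraints, under full- and partial-decision information.

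## 1. Introduction

Games with shared constraints describe agents that compete for common resources, and the variational GNE (v-GNE) is their standard solution concept [9]. Distributed methods for computing it are usually of primal-dual type. In continuous time, they converge from every initial condition under general convex constraints [4]. In discrete time, the familiar fixed-stepsize guarantees require affine constraints [15, 20]. The difficulty is that the curvature of a constraint is multiplied by its dual variable, so the primal-dual operator is not globally Lipschitz continuous.

The same division appears in optimization, where the algorithm goes back to Arrow, Hurwicz and Uzawa [1]. Global exponential stability is known for variants with affine constraints of full row rank [16]. For nonlinear constraints, Bin, Notarnicola and Parisini [5] proved semi-global exponential stability and showed by an example that global convergence can fail. A distributed version appears in [17]. Other approaches to nonlinear constraints give approximate solutions through averaging and bounded dual sets [14], or use a vanishing regularization parameter [19].

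For games, Li, Pavel, Antsaklis and Lin [13] recently established semi-global convergence under a fixed stepsize. They obtained global convergence in two cases: affine constraints with a fixed stepsize, and Lipschitz constraints with diminishing stepsizes. Their examples show that a fixed stepsize can fail even for Lipschitz constraints. They asked under what conditions global convergence is possible, and left open the design of globally convergent fixed-stepsize algorithms for nonlinear constraints.

These results suggest that the dividing line lies between affine and nonlinear constraints. We show that it lies elsewhere, and we locate it. The contributions are as follows.

1) We prove global convergence under a fixed stepsize for all Lipschitz constraints that satisfy Slater's condition at infinity (Theorem 4.1). This contains the affine theorem of [13]. To our knowledge, it is the first such guarantee for this algorithm with nonlinear constraints.

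2) We prove the converse (Theorem 5.1). Every Lipschitz constraint system that violates the condition admits periodic orbits for all small stepsizes. So does every nonaffine system with a bounded feasible set. Previously, failure was known only for particular examples.

3) We use the criterion to answer the open problem of [13]. After an explicit reformulation with one additional scalar variable, the same algorithm is globally convergent for arbitrary smooth convex constraints (Theorem 6.1).

4) We extend both convergence results to partial-decision information (Theorem 7.1).

Some of the ingredients have precedents. Conditions at infinity, including Slater's condition for recession functions, come from the theory of global error bounds [2, 8]. Lyapunov functions with cross terms are used in [5, 13, 16]. Counterexamples built by prescribing an orbit and then interpolating a convex function appear in [6, 10, 11]. In our setting the constraints are given and cannot be interpolated, so the orbit has to be extracted from their geometry.

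Section 2 collects the mathematical tools, and Section 3 states the problem. Sections 4 and 5 prove sufficiency and necessity. Section 6 treats general constraints, Section 7 treats partial-decision information, and Section 8 concludes.

## 2. Terminologies and basics

*Notation:* We write $\|\cdot\|$ for the Euclidean or induced norm, $\otimes$ for the Kronecker product, and $\operatorname{Lip}$ for the Lipschitz constant. For a closed convex set $\Omega$, the projection is $P_\Omega$ and the normal cone is $\mathcal N_\Omega$. The projection is firmly nonexpansive. The letter $C$ denotes constants that may change from line to line.

*Recession functions* [18, Section 8]: For a convex $h:\mathbb R^n\to\mathbb R$, let
$$h_\infty(d):=\lim_{s\to\infty}h(sd)/s\in(-\infty,\infty].$$
This function is positively homogeneous and subadditive. It is finite and Lipschitz if $h$ is Lipschitz. For differentiable $h$,
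$$\langle\nabla h(x),d\rangle\le h(x+d)-h(x)\le h_\infty(d).\tag{2.1}$$
In particular, $h$ is affine if $h_\infty(d)+h_\infty(-d)\le0$ for all $d$. A nonempty set defined by convex inequalities $h\le0$ has recession cone $\{h_\infty\le0\}$. If $\Omega$ is closed and convex and contains $0$, then $\Omega/R$ decreases to its recession cone as $R\to\infty$.

*Cones:* Let $K\ne\mathbb R^n$ be a closed convex cone with nonempty interior, and let $K^*:=\{w:\langle w,u\rangle\ge0\ \forall u\in K\}$. Then
$$K^*\cap\operatorname{int}K\ne\emptyset.\tag{2.2}$$
Otherwise, separation gives $a\ne0$ that is nonnegative on $K$ and nonpositive on $K^*$. Then $a\in K^*$ and $\|a\|^2\le0$, a contradiction.

*Whitney's extension theorem* (see [3, Section 1]): Let numbers $p_t$ and vectors $b_t$ be attached to finitely many points $y_t\in\mathbb R^n$. Suppose that, for all $s,t$,
$$\|b_t-b_s\|\le A\|y_t-y_s\|,\qquad |p_t-p_s-\langle b_s,y_t-y_s\rangle|\le A\|y_t-y_s\|^2.$$
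Then some $H\in C^1(\mathbb R^n)$ satisfies $H(y_t)=p_t$, $\nabla H(y_t)=b_t$ and $\operatorname{Lip}(\nabla H)\le C_nA$.

*Mountain pass theorem* [7, Theorem 2.2]: Let $E\in C^1(\mathbb R^n)$ satisfy $E(0)=0$. Suppose that $E\ge c_0>0$ on the boundary of a ball centered at $0$, and that $E\le0$ at some point outside the ball. Then there is a sequence along which $\nabla E\to0$ and $E$ tends to a limit $c\ge c_0$.

## 3. Formulation and algorithm

### 3.1. Game setup

There are $N\ge2$ players. Player $i$ chooses $x^i\in\mathbb R^{n_i}$, where $n_i\ge1$, to minimize $J_i(x^i,x^{-i})$. The joint action $x\in\mathbb R^n$ must lie in
$$X:=\{x:g(x)\le0\},\qquad g(x):=\sum_{i=1}^N g_i(x^i)\in\mathbb R^m.$$
We write $g^j$ and $g_i^j$ for the $j$-th components, and $g_\infty$ for the vector of recession functions $g^j_\infty$. If $g^j$ is affine, then so is every $g_i^j$.

**Assumption 3.1.** Every $g_i^j$ is convex and twice continuously differentiable. There is a Slater point, which we take as the origin: $g(0)<0$.

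Each $J_i$ is continuously differentiable, and convex in $x^i$. The pseudogradient is $F(x):=\operatorname{col}\{\nabla_{x^i}J_i(x)\}$. Let $\mathcal F(\mu,\theta,B)$ be the class of games for which $F$ is $\mu$-strongly monotone and $\theta$-Lipschitz, with $\|F(0)\|\le B$.

Such a game has a unique v-GNE $x^*$, characterized by
$$F(x^*)+\nabla g(x^*)^\top\lambda_c^*=0,\qquad 0\le\lambda_c^*\perp g(x^*)\le0.\tag{3.1}$$
Convexity gives $\langle\lambda_c^*,g(0)\rangle\ge\langle F(x^*),x^*\rangle\ge\mu\|x^*\|^2-B\|x^*\|$. Hence
$$\|x^*\|\le\frac B\mu,\qquad \|\lambda_c^*\|_1\le\frac{B^2}{4\mu\min_j|g^j(0)|}.\tag{3.2}$$

### 3.2. Distributed primal-dual algorithm

**Assumption 3.2.** The communication graph is undirected and connected.

Let $L_G$ be its Laplacian, $L:=L_G\otimes I_m$ and $k_L:=\|L\|$. The kernel of $L$ consists of the vectors $1_N\otimes c$. Its range consists of the vectors whose $N$ blocks sum to zero.

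Put $G(x):=\operatorname{col}\{g_i(x^i)\}$. For a fixed $\alpha\in[0,2]$, consider
$$\begin{aligned}
x_{t+1}&=x_t-\gamma F(x_t)-\gamma\nabla G(x_t)^\top\lambda_t,\\
z_{t+1}&=z_t+\gamma L\lambda_t,\\
\lambda_{t+1}&=P_{\mathbb R_+^{Nm}}\big[\lambda_t+\gamma(1-\alpha)(G(x_t)-Lz_t)+\gamma\alpha(G(x_{t+1})-Lz_{t+1})-\gamma L\lambda_t\big],
\end{aligned}\tag{3.3}$$
with arbitrary $x_0$, $z_0$ and $\lambda_0\ge0$. The choice $\alpha=0$ is the algorithm of [13], and $\alpha=1$ is its alternating version. For affine constraints, $\alpha=2$ is the operator-splitting algorithm of [20] with equal stepsizes and no local constraint sets.

The equilibria of (3.3) do not depend on $\alpha$ or $\gamma$. At an equilibrium, $\lambda=1_N\otimes\lambda_c^*$, and summing over the agents gives (3.1). Conversely, (3.1) yields an equilibrium if we choose $z^*$ with $G(x^*)-Lz^*=1_N\otimes g(x^*)/N$.

**Definition 3.3.** Algorithm (3.3) is *globally convergent for the constraints $g$* if, for all $0<\mu\le\theta$ and $B\ge0$, there is $\bar\gamma>0$ with the following property. For every $\gamma\in(0,\bar\gamma)$, every game in $\mathcal F(\mu,\theta,B)$ and every initial condition, $x_t\to x^*$.

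**Definition 3.4.** The constraints satisfy *Slater's condition at infinity* if there is $d\in\mathbb R^n$ such that
$$g^j_\infty(d)\le0\ \text{ for every affine }g^j,\qquad g^j_\infty(d)<0\ \text{ for every nonaffine }g^j.\tag{S}$$

Affine systems satisfy (S) with $d=0$. The next example shows how (S) separates nonlinear systems.

**Example 3.5.** Let $m=n_i=1$ and $g_i(x^i)=\sqrt{1+(x^i)^2}+ax^i-2$. For $a=0$, this constraint is used in [13] to exhibit a periodic orbit. Here $g_\infty(d)=\sum_i(|d^i|+ad^i)$, so (S) holds if and only if $|a|>1$. The results below show that (3.3) is globally convergent for exactly these $a$, although the curvature of $g$ does not depend on $a$.

## 4. Global convergence

### 4.1. Main result

**Theorem 4.1.** Let Assumptions 3.1 and 3.2 hold. If $g$ is Lipschitz continuous and satisfies (S), then (3.3) is globally convergent for $g$. Moreover, for the same stepsizes, $(x_t,z_t,\lambda_t)$ converges to an equilibrium.

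**Remark 4.2.** The Hessians of $g$ need not be globally bounded. The primal step may also be unstable for a while, since $\gamma\lambda_t$ can be arbitrarily large. Under (S), however, large multipliers push $x_t$ along $d$, and this motion reduces the multipliers. The term $U$ below measures this effect.

### 4.2. Convergence analysis

*Proof of Theorem 4.1.* Fix an equilibrium $(x^*,z^*,\lambda^*)$. Write $\tilde x,\tilde z,\tilde\lambda$ for the errors, and put $\tilde G:=G(x)-G(x^*)$. Let $M$ bound $\|\nabla G\|$. All constants below depend only on $\mu,\theta,B,g$ and the graph.

*Step 1: the Lyapunov function.* Let $e\in\{0,1\}^{Nm}$ mark the entries $(i,j)$ for which $g^j$ is nonaffine, and put $s(\lambda):=\langle e,\lambda\rangle$. Scale $d$ so that $g_\infty^j(d)\le-N$ for these $j$. The blocks of $G_\infty(d)+e$ then have a nonpositive sum, so $G_\infty(d)+e\le L\xi$ for some $\xi$. By (2.1),
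$$\langle d,\nabla G(x)^\top\lambda\rangle\le\langle\xi,L\lambda\rangle-s(\lambda)\qquad\forall x,\ \forall\lambda\ge0.\tag{4.1}$$
Set $s_0:=\langle d,F(x^*)\rangle$. Evaluating (4.1) at the equilibrium gives $s_0\ge s(\lambda^*)\ge0$, and (3.2) gives $s_0\le C$. Define
$$\begin{aligned}
r&:=\max\{s(\lambda)-s_0,0\},\\
V_0&:=\|\tilde x\|^2+\|\tilde z\|^2+\|\tilde\lambda\|^2+2\gamma\langle\tilde\lambda,L\tilde z-\alpha\tilde G\rangle,\\
W&:=\langle F(x^*),\tilde x\rangle+\langle\lambda,\tilde G\rangle,\\
U&:=r\,\langle d,\tilde x\rangle,\\
V&:=V_0+4\gamma W-(8M^2+1)\gamma U.
\end{aligned}$$
By convexity,
$$W-\langle\tilde\lambda,\tilde G\rangle=\langle\lambda^*,\tilde G-\nabla G(x^*)\tilde x\rangle\ge0.\tag{4.2}$$
Also $r\le\|e\|\|\tilde\lambda\|$ and $\|\tilde G\|\le M\|\tilde x\|$. Therefore, for small $\gamma$,
$$V\ge\tfrac12\|(\tilde x,\tilde z,\tilde\lambda)\|^2.\tag{4.3}$$

A superscript $+$ denotes the value after one step. Put $\Delta:=F(x)+\nabla G(x)^\top\lambda$, $D:=\lambda^+-\lambda$, and
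$$Q:=\gamma\mu\|\tilde x\|^2+\frac\gamma{k_L}\|L\lambda\|^2+\frac12\|D\|^2,\qquad \mathcal E:=Q+\gamma^2\|\Delta\|^2+\gamma^2r^2.$$
Assume $\gamma\le1$, and write $\mathcal O$ for any term bounded in absolute value by $C\sqrt\gamma\,\mathcal E$. We repeatedly use
$$\gamma\|\tilde x\|+\gamma\|L\lambda\|\le C\sqrt{\gamma\mathcal E},\qquad \|D\|+\gamma\|\Delta\|+\gamma r\le C\sqrt{\mathcal E}.$$

*Step 2: the increment of $V_0$.* Strong monotonicity and convexity give $\langle\tilde x,\Delta\rangle\ge\mu\|\tilde x\|^2+W$. Using (4.2), $L\lambda^*=0$ and firm nonexpansiveness, we get
$$\begin{aligned}
\|\tilde x^+\|^2-\|\tilde x\|^2&\le-2\gamma\mu\|\tilde x\|^2-2\gamma\langle\tilde\lambda,\tilde G\rangle+\gamma^2\|\Delta\|^2,\\
\|\tilde z^+\|^2-\|\tilde z\|^2&=2\gamma\langle\tilde\lambda,L\tilde z\rangle+\gamma^2\|L\lambda\|^2,\\
\|\tilde\lambda^+\|^2-\|\tilde\lambda\|^2&\le2\gamma\big\langle\tilde\lambda^+,\tilde G-L\tilde z+\alpha(\tilde G^+-\tilde G-\gamma L^2\lambda)-L\lambda\big\rangle-\|D\|^2.
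\end{aligned}$$
Adding the increment of the cross term yields
$$\begin{aligned}
V_0^+-V_0\le{}&-2\gamma\mu\|\tilde x\|^2-2\gamma\langle\lambda,L\lambda\rangle-\|D\|^2+\gamma^2\|\Delta\|^2\\
&+2\gamma\langle D,(1-\alpha)\tilde G-L\lambda\rangle+\gamma^2\|L\lambda\|^2+2\gamma^2(1-\alpha)\langle L\lambda+LD,L\lambda\rangle.
\end{aligned}$$
The second line is $\mathcal O$, and $\langle\lambda,L\lambda\rangle\ge\|L\lambda\|^2/k_L$. Thus
$$V_0^+-V_0\le-2Q+\gamma^2\|\Delta\|^2+\mathcal O.\tag{4.4}$$

*Step 3: the increment of $W$.* We have
$$W^+-W=-\gamma\|\Delta\|^2+\gamma\langle F(x)-F(x^*),\Delta\rangle+\langle D,\tilde G^+\rangle+\langle\lambda,b\rangle,$$
where $b:=G(x^+)-G(x)-\nabla G(x)(x^+-x)$. Only the entries of $b$ marked by $e$ can be nonzero, and each is at most $2M\gamma\|\Delta\|$.

If $\|\tilde x\|\le1$, each entry is also at most $\ell\gamma^2\|\Delta\|^2$. Here $\ell$ is the larger of $2M$ and a bound on the Hessians over the ball of radius $B/\mu+2$. This follows from Taylor's formula when $\gamma\|\Delta\|\le1$, and from the first bound otherwise. Since $s(\lambda)\le r+s_0$, in all cases
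$$\langle\lambda,b\rangle\le2M\gamma r\|\Delta\|+s_0\big(\ell\gamma^2\|\Delta\|^2+2M\gamma\|\tilde x\|\|\Delta\|\big).$$
Together with $\|\tilde G^+\|\le M(\|\tilde x\|+\gamma\|\Delta\|)$ and Young's inequality, this gives
$$\gamma(W^+-W)\le-\tfrac12\gamma^2\|\Delta\|^2+2M^2\gamma^2r^2+\mathcal O.\tag{4.5}$$

*Step 4: the increment of $U$.* We have
$$U^+-U=(r^+-r)\langle d,\tilde x^+\rangle-\gamma r\langle d,\Delta\rangle,$$
and $|r^+-r|\le\|e\|\|D\|$. By (4.1),
$$-\langle d,\Delta\rangle\ge s(\lambda)-s_0-\|\xi\|\|L\lambda\|-\theta\|d\|\|\tilde x\|.$$
Since $r(s(\lambda)-s_0)=r^2$, it follows that
$$\gamma(U^+-U)\ge\gamma^2r^2+\mathcal O.\tag{4.6}$$

*Step 5: conclusion.* Combining (4.4)–(4.6), we obtain
$$V^+-V\le-(1-C\sqrt\gamma)\,\mathcal E\le-\tfrac12\mathcal E$$
for all small $\gamma$ and all states. By (4.3), the trajectory is bounded and $\sum_t\mathcal E_t<\infty$. Hence $x_t\to x^*$ and the increments of the state tend to zero. Every cluster point is therefore an equilibrium.

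Now center $V$ at such a cluster point, which does not change the stepsize bound. Then $V$ is nonincreasing and tends to zero along a subsequence. By (4.3), the whole trajectory converges. ∎

## 5. Periodic orbits

### 5.1. Main result

**Theorem 5.1.** Let Assumptions 3.1 and 3.2 hold. Suppose that either

i) $g$ is Lipschitz continuous and violates (S), or

ii) $X$ is bounded and $g$ is not affine.

Then there are $\mu,\theta,\gamma_0>0$ with the following property. For every $\gamma\in(0,\gamma_0)$, there is a game in $\mathcal F(\mu,\theta,1)$ with $J_1=\dots=J_N$ for which (3.3) has a periodic orbit with nonconstant $x_t$. In case ii), the period is two.

Theorems 4.1 and 5.1 give the characterization announced in the introduction.

**Corollary 5.2.** Let Assumptions 3.1 and 3.2 hold, and let $\alpha\in[0,2]$.

i) For Lipschitz $g$, algorithm (3.3) is globally convergent if and only if (S) holds.

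ii) For bounded $X$, algorithm (3.3) is globally convergent if and only if $g$ is affine.

### 5.2. Technical preliminaries

For $k\ge2$, time indices are taken modulo $k$. Define the set of sequences that are feasible on average, and its recession cone:
$$X_k:=\Big\{(x_0,\dots,x_{k-1}):\sum_tg(x_t)\le0\Big\},\qquad C_k:=\Big\{(y_0,\dots,y_{k-1}):\sum_tg_\infty(y_t)\le0\Big\}.$$
The proof is organized around the convex cone
$$K:=\{p\in\mathbb R^n:(p,q)\in C_2\text{ for some }q\}.$$
It consists of the directions whose constraint violation can be compensated at another time. Subadditivity gives
$$C_k\subset K^k,\qquad (p,q)\in C_2\implies(p+q,0)\in C_2.\tag{5.1}$$
If $K$ has empty interior, we find orbits of period two. Otherwise, we construct orbits whose period is of order $1/\gamma$.

The first lemma eliminates the dual variables. Let $\Pi$ be the compact convex set of arrays $\pi=(\pi_t^{i,j})\ge0$ with $\sum_{t,i}\pi_t^{i,j}=1$ for every $j$.

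**Lemma 5.3.** Let $\gamma kk_L\le1/4$. There is a continuous map $\delta:X_k\times\Pi\to(\mathbb R_+^{Nm})^k$ satisfying
$$\max_t\|\delta_t(x,\pi)\|\le C\gamma\sum_t\|G(x_t)\|,\tag{5.2}$$
with $C$ depending only on $N$ and $m$, that has the following property. Suppose that
$$\pi=P_\Pi\big(\pi-(\delta_{t+1})_t\big)\tag{5.3}$$
and that, for some $\nu\in\mathcal N_{X_k}(x)$,
$$x_{t+1}=x_t-\gamma F(x_t)-\gamma\nabla G(x_t)^\top\delta_t-\nu_t\qquad\forall t.\tag{5.4}$$
Then $x$ is the primal part of a $k$-periodic orbit of (3.3).

*Proof.* Put $\sigma:=-\sum_tg(x_t)\ge0$ and $v_t^{i,j}:=\sigma^j\pi_t^{i,j}$. Let
$$w_t:=(1-\alpha)G(x_t)+\alpha G(x_{t+1})+v_t.$$
The blocks of the time average $\bar w$ sum to zero, so $\bar w=L\bar z$ for some $\bar z$. We seek a periodic solution of
$$z_{t+1}=z_t+\gamma L\delta_t,\qquad \delta_{t+1}=\delta_t+\gamma(w_t-Lz_t-\alpha\gamma L^2\delta_t-L\delta_t).\tag{5.5}$$

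For a periodic sequence $a$ of mean zero, let $Ia$ be the periodic sequence of mean zero with $(Ia)_{t+1}-(Ia)_t=a_t$. Then $\max_t\|(Ia)_t\|\le\sum_t\|a_t\|$. With $z=\bar z+\gamma LI\delta$, it suffices to find $\delta$ of mean zero such that
$$\delta=\gamma I\big(w-\bar w-\gamma L^2I\delta-\alpha\gamma L^2\delta-L\delta\big).$$
The right-hand side is a contraction in the norm $\max_t\|\delta_t\|$, with factor at most $\frac1{16}+\frac2{16}+\frac14<\frac12$. Its fixed point is linear in $w$ and satisfies (5.2).

Now add a constant vector $1_N\otimes c$ to $\delta$ so that $\min_{t,i}\delta_t^{i,j}=0$ for every $j$. This preserves continuity and (5.5), and it preserves (5.2) with a larger constant.

Condition (5.3) says that $\pi$ minimizes $\sum_t\langle\delta_{t+1},\pi_t\rangle$ over $\Pi$ with $\delta$ held fixed. The minimum is zero, so $v_t\perp\delta_{t+1}$. By Slater's condition, $\nu_t=\gamma\nabla g(x_t)^\top\lambda_c$ for some $\lambda_c\ge0$ with $\lambda_c\perp\sigma$.

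Set $\lambda_t:=1_N\otimes\lambda_c+\delta_t$. Then (5.4) is the primal update, and (5.5) holds with $\lambda$ in place of $\delta$. Since $0\le v_t\perp\lambda_{t+1}\ge0$, the second equation of (5.5) is the projected update in (3.3). ∎

The second lemma turns prescribed forces into gradients.

**Lemma 5.4.** Let $y_0,\dots,y_l$ be distinct points and $b_0,\dots,b_l$ be vectors in $\mathbb R^n$.

i) Suppose that the open balls with centers $y_t$ and radii $\varrho_t$ are disjoint. Then a smooth $H$ supported in these balls satisfies
$$\nabla H(y_t)=b_t,\qquad \sup\|\nabla H\|\le C\max_t\|b_t\|,\qquad \operatorname{Lip}(\nabla H)\le C\max_t\frac{\|b_t\|}{\varrho_t}.$$

ii) Suppose that, for $t<l$,
$$\|y_{t+1}-y_t\|\le3(\|y_t\|-\|y_{t+1}\|),\qquad \|b_{t+1}-b_t\|\le\eta\|y_{t+1}-y_t\|.$$
Then some $H$ satisfies $\nabla H(y_t)=b_t$ and $\operatorname{Lip}(\nabla H)\le C\eta$.

The constants depend only on $n$.

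*Proof.* For i), take $H(x)=\sum_t\langle b_t,x-y_t\rangle\psi((x-y_t)/\varrho_t)$, where $\psi$ is smooth, is supported in the open unit ball, and equals one near $0$.

For ii), the length of the polygon between $y_s$ and $y_t$ is at most $3\|y_t-y_s\|$. Hence Whitney's theorem applies with $p_t:=\sum_{s<t}\langle b_s,y_{s+1}-y_s\rangle$ and $A=9\eta$. ∎

### 5.3. Orbits of period two

In case ii) of Theorem 5.1, boundedness of $X$ and (5.1) imply $q=-p$ on $C_2$. Thus $K$ is a subspace, and it is proper because $g$ is not affine. The following argument therefore covers all of case ii).

*Proof of Theorem 5.1 when $\operatorname{int}K=\emptyset$.* Choose a unit vector $e\perp K$. The constants below do not depend on $\gamma$.

*Step 1: an approximate orbit.* Let $Y:=\{(a,v):(a+v,a-v)\in X_2\}$ and
$$E(y):=\frac14\|y\|^2-\frac12\min_{(a,v)\in Y}\Big\{\frac\gamma{2-\gamma}\|a\|^2+\|y-v\|^2\Big\}.$$
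The minimum is a squared distance to a closed convex set in a weighted Euclidean norm. Hence $E\in C^1$ and $\nabla E(y)=v-y/2$, where $(a,v)$ is the minimizer. Since $0\in\operatorname{int}Y$, we have $E(y)=\|y\|^2/4$ near $0$.

We claim that $E(se)<0$ for large $s$. Otherwise, along a sequence $s\to\infty$, the minimizers divided by $s$ converge to some $(a',v')$ with $\|e-v'\|^2\le1/2$ and $(a'+v',a'-v')\in C_2$. Then $a'\pm v'\in K$, so $v'\perp e$, a contradiction.

The mountain pass theorem now gives points $y$ that are bounded away from $0$ and have $\nabla E(y)$ arbitrarily small. Choose one with $v\ne0$ and $\|y-2v\|\le\gamma^2\|v\|/2$. Put $x_0:=a+v$ and $x_1:=a-v$. The optimality condition for $(a,v)$ states that $\nu\in\mathcal N_{X_2}(x)$, where
$$\nu_t:=x_t-x_{t+1}-\gamma x_t+(-1)^t\epsilon,\qquad \epsilon:=(2-\gamma)(y-2v),\qquad\|\epsilon\|\le\gamma^2\|v\|.$$
Since $0\in X_2$, we have $\langle\nu,x\rangle\ge0$. For small $\gamma$, this gives
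$$\gamma(\|x_0\|^2+\|x_1\|^2)\le5\|v\|^2.\tag{5.6}$$
Moreover, $\nu_0-\nu_1=(4-2\gamma)v+2\epsilon\ne0$. Thus $x\in\partial X_2$, and $\|x_0\|+\|x_1\|$ is bounded below by a positive constant.

*Step 2: two situations in which $v$ is bounded.* Suppose that $\gamma\to0$, $\|v\|\to\infty$ and $x/\|v\|\to(p,q)$ along a sequence. Then $(p,q)\in C_2$ and $\|p-q\|=2$. The limit $(p-q,q-p)$ of $\nu/\|v\|$ has a nonpositive inner product with every element of $C_2$, because $C_2$ is the recession cone of $X_2$. Testing with $(p,q)$ gives $\|p-q\|^2\le0$, a contradiction.

Hence $\|v\|$ stays bounded as $\gamma\to0$ in each of the following situations, since in both of them $x/\|v\|$ would be bounded if $\|v\|\to\infty$:

- $\min_t\|x_t\|\le\|v\|/2$;
- $X$ is bounded, in which case $a\in X$ by convexity.

In particular, in case ii) the points $x_t$ lie in a fixed ball, on which $G$ is Lipschitz.

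*Step 3: the game.* Brouwer's theorem provides $\pi$ satisfying (5.3). Equation (5.4) holds if $F(x_t)=x_t+b_t$, where
$$b_t:=-\nabla G(x_t)^\top\delta_t-(-1)^t\epsilon/\gamma.$$
In both cases of the theorem, $\|\nabla G(x_t)\|\le C$ and $\|G(x_t)\|\le C(\|x_0\|+\|x_1\|)$. Thus (5.2) and (5.6) give $\|b_t\|\le C\sqrt\gamma\|v\|$.

Apply Lemma 5.4 i) with radii $\|v\|/2$, and let $J_i(x):=\|x\|^2/2+H(x)$ for all $i$. Then $\operatorname{Lip}(\nabla H)\le C\sqrt\gamma$. If neither ball contains the origin, then $F(0)=0$. Otherwise, Step 2 gives $\|F(0)\|\le C\sqrt\gamma$. For small $\gamma$, the game therefore belongs to $\mathcal F(\frac12,\frac32,1)$, and Lemma 5.3 completes the proof. ∎

### 5.4. Orbits of long period

It remains to treat case i) when $\operatorname{int}K\ne\emptyset$. From now on, $K$ is replaced by its closure.

We first build an orbit of a limiting system in which $C_k$ replaces $X_k$. This orbit leaves the vicinity of the origin in a bounded number of jumps from $\partial K$. It then returns through $\operatorname{int}K$ along a gradient curve, spending enough time near a feasible ray to be feasible on average.

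**Lemma 5.5.** We have $K\ne\mathbb R^n$. Moreover, there are a unit vector $d\in\operatorname{int}K$ and $\eta_0>0$ such that every $y\in K^k$ satisfying
$$\sum_ty_t=cd,\qquad c>0,\qquad\sum_t\operatorname{dist}(y_t,\mathbb R_+d)\le\eta_0c$$
belongs to $C_k$.

*Proof.* Let $\mathcal J$ be the set of $j$ for which $g_\infty^j(p)+g_\infty^j(q)=0$ on all of $C_2$. For $j\in\mathcal J$, apply this identity to two elements of $C_2$ and to their sum. Subadditivity must then hold with equality, so $g_\infty^j$ is additive on $K$.

For each $j\notin\mathcal J$, choose an element of $C_2$ at which the $j$-th inequality is strict. Add these elements to one whose first component lies in $\operatorname{int}K$, and call the sum $(p,q)$. Then $d:=p+q$ lies in $\operatorname{int}K$, and $g^j_\infty(d)<0$ for $j\notin\mathcal J$. By (5.1), $g^j_\infty(d)=0$ for $j\in\mathcal J$.

If $K=\mathbb R^n$, additivity makes $g^j$ affine for every $j\in\mathcal J$, so (S) holds. This is excluded. Hence $K\ne\mathbb R^n$, so $d\ne0$ and we may normalize it.

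For $y$ as in the statement and $j\in\mathcal J$, we have $\sum_tg^j_\infty(y_t)=g^j_\infty(cd)=0$. For $j\notin\mathcal J$, Lipschitz continuity gives $\sum_tg^j_\infty(y_t)\le c\,g^j_\infty(d)+C\eta_0c$, which is negative for small $\eta_0$. ∎

We next define a reference potential. Fix a smooth nonincreasing function $\chi$ that equals $1$ on $[0,\frac18]$, $0$ on $[\frac14,4]$, and $-1$ on $[8,\infty)$. Put
$$\varphi(x):=\tfrac12\|x\|^2+\varepsilon\chi(\|x\|)\|x\|\langle d,x\rangle.$$
Its gradient has the form
$$\nabla\varphi(x)=a(x)x+\varepsilon\chi(\|x\|)\|x\|d.\tag{5.7}$$
Fix $\varepsilon>0$ so small that $a(x)\in[\frac12,\frac32]$ and $\operatorname{Lip}(\nabla\varphi-\mathrm{id})\le\frac14$.

For $\rho\ge1$, let $\Theta$ be smooth and convex, with $\Theta(s)=s$ for $s\le10$ and $\Theta'(s)=\rho$ for $s\ge24$. Set $f:=\Theta\circ\varphi$. Then $f$ is $\frac34$-strongly convex and has a Lipschitz gradient. We have $\nabla f=\kappa\nabla\varphi$, where $\kappa:=\Theta'(\varphi)\in[1,\rho]$ equals $1$ for $\|x\|\le4$ and $\rho$ for $\|x\|\ge8$.

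Along the flow $\dot x=-\nabla f(x)$, the angle $\vartheta$ between $x$ and $d$ and the norm of $x$ satisfy
$$\dot\vartheta=\varepsilon\kappa\chi(\|x\|)\sin\vartheta,\qquad -\tfrac54\kappa\le\tfrac{\mathrm d}{\mathrm dt}\log\|x\|\le-\tfrac34\kappa.\tag{5.8}$$
Thus the ray $\mathbb R_+d$ attracts directions at large scales and repels them at small scales.

The next lemma constructs the outward part of the orbit.

**Lemma 5.6.** There is $\beta\in(0,1)$, depending only on $K$, with the following property. Fix $T\ge16$ and $\rho\ge1$. For all small $\tau>0$, there are $q\ge1$, points $u_0,\dots,u_{q-1}\in\partial K$ and a point $u_q\in\operatorname{int}K$ such that
$$u_s-\tau\nabla f(u_s)-u_{s+1}\in\mathcal N_K(u_s),\qquad\|u_s\|\le\beta\|u_{s+1}\|\qquad(0\le s<q),$$
and
$$c_T\le\|u_0\|\le1/T,\qquad T\le\|u_q\|\le2T.$$
The constant $c_T>0$ and an upper bound on $q$ do not depend on $\tau$. If $q>1$, then $u_q=Td$.

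*Proof.* Let $c(x):=\min\{\langle x,u\rangle:u\in K,\ \|u\|=1\}$. By (2.2), $c\ge0$ at some interior point of $K$. By continuity along segments from that point, either $c$ vanishes somewhere on $K\setminus\{0\}$ or it is positive there.

*Case 1: $c(w)=0$ for a unit vector $w\in K$.* Choose $u_0\in K$ of norm $1/T$ with $u_0\perp w$. Then $-w\in\mathcal N_K(u_0)$, so $u_0\in\partial K$. Applying (2.2) to the tangent cone at $u_0$ and scaling, we obtain $w'$ with
$$\|w'\|\le1,\qquad -w'\in\mathcal N_K(u_0),\qquad u_0+w'\in\operatorname{int}K.$$
Take $q=1$, $\beta=\frac12$ and $u_1:=u_0-\tau\nabla f(u_0)+w'+\frac32Tw$.

*Case 2: $c>0$ on $K\setminus\{0\}$.* Since $n\ge2$, the cone $K$ is not a ray. By compactness, $c_1\|x\|\le c(x)\le c_2\|x\|$ on $K$, where $0<c_1\le c_2<1$.

Fix $x\in K\setminus\{0\}$ and put
$$\Phi(u):=\tfrac12\|u\|^2-\tau f(u),\qquad\Psi(u):=\max_{s\ge0}\{s\langle x,u\rangle-\Phi(su)\}.$$
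For small $\tau$, the function $\Phi$ is strongly convex. On the open set $\{\langle x,u\rangle>0\}$, the maximizer $s$ is then unique and positive, and $\nabla\Psi(u)=s(x-\nabla\Phi(su))$.

Since $\Psi$ is constant along rays, it has a minimizer $u$ on $K\setminus\{0\}$. Rescale $u$ so that $s=1$. The first-order condition reads
$$u-\tau\nabla f(u)-x\in\mathcal N_K(u).$$
For unit vectors $\hat u\in K$, the maximizer is $(1+O(\tau))\langle x,\hat u\rangle$, and $\Psi(\hat u)=(1+O(\tau))\langle x,\hat u\rangle^2/2$, uniformly in $x$. Hence $\|u\|=(1+O(\tau))c(x)$. With $\beta:=(1+c_2)/2$ and small $\tau$, we get
$$\tfrac12c_1\|x\|\le\|u\|\le\beta\|x\|.$$
The normal vector above is therefore nonzero, so $u\in\partial K$.

Start from $x=Td$ and repeat this construction until the norm first falls to $1/T$ or below. Numbering the points in reverse order proves the lemma. ∎

We now close the orbit. It must tolerate small disturbances $\zeta_t$, which will represent the terms $\nabla G(x_t)^\top\delta_t$ in (5.4).

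**Lemma 5.7.** There are $\theta_0,\bar\zeta,\tau_0,S>0$ with the following property. For every $\tau\in(0,\tau_0)$, there are an integer $2\le k\le S/\tau$, vectors $\nu_0,\dots,\nu_{k-1}$, and a continuous map $\zeta\mapsto y(\zeta)\in C_k$, defined for $\max_t\|\zeta_t\|\le\bar\zeta$, such that:

i) the points $y_t$ are distinct and nonzero, $\|y_t\|\le S$, and $\nu\in\mathcal N_{C_k}(y)$;

ii) there is a $\frac12$-strongly convex function $f_\zeta$, with $\operatorname{Lip}(\nabla f_\zeta)\le\theta_0$ and $\nabla f_\zeta(0)=0$, for which
$$y_{t+1}=y_t-\tau\big(\nabla f_\zeta(y_t)+\zeta_t\big)-\nu_t\qquad\forall t.\tag{5.9}$$

*Proof.* We choose a small $\eta\in(0,\frac1{16})$ first, then $T$ and $\rho$, and finally $\bar\zeta$ and $\tau_0$. The constants $C$ and the bounds $O(\eta)$ depend only on $n$, $K$ and $d$.

*Step 1: two gradient curves.* Take the points of Lemma 5.6. Follow $\dot x=-\nabla f(x)$ forward from $u_q$ until the norm is $2$, and backward from $u_0$ until the norm is $1$.

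Since $-d\notin K$, the initial angles are bounded away from $\pi$. By (5.8), the angle does not increase along either curve as it is traced. On the first curve, $\tan(\vartheta/2)$ decreases at least like $\|x\|^{4\varepsilon/5}$ while $\|x\|\ge8$. On the second, it decreases at least like $\|x\|^{-4\varepsilon/5}$ while $\|x\|\le\frac18$. We can therefore choose $T$, independently of $\rho$, so that $\vartheta\le\eta$ on both curves wherever $\eta\le\|x\|\le9$.

Set $\rho:=T/\eta$. By (5.8), the parts of the curves with $\|x\|\ge8$ or $\|x\|\le\eta$ contribute $O(\eta)$ to $\int\|x\|\,\mathrm dt$, and the remaining parts contribute at most $C$. Hence, on both curves,
$$\int\operatorname{dist}(x,\mathbb R_+d)\,\mathrm dt\le C\eta.$$
Their durations are bounded independently of $\tau$, and their norms lie in $[c_T,2T]$.

*Step 2: two discrete arcs.* Let $l_1$ and $l_3$ be the integer parts of the two durations divided by $\tau$. Put
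$$l_2:=\lceil(\log2)/\tau\rceil,\qquad l:=l_1+l_2+l_3,\qquad k:=l+q.$$
Set $y_0:=u_q$ and $y_{l+s}:=u_s$ for $0\le s<q$. The other points will satisfy
$$y_{t+1}=y_t-\tau\big(\nabla f(y_t)+b_t+\zeta'_t\big),\qquad\zeta'_t:=\zeta_t-\zeta_l,\qquad0\le t<l,\tag{5.10}$$
where $b_t=0$ unless $l_1<t<l_1+l_2$.

Solve (5.10) forward from $y_0$ for $l_1$ steps, and backward from $y_l$ for $l_3$ steps. The latter is possible because $\mathrm{id}-\tau\nabla f$ has a Lipschitz inverse for small $\tau$. Both arcs depend continuously on $\zeta$. By the discrete Gronwall inequality, their distance to the curves of Step 1 tends to zero uniformly as $\tau,\bar\zeta\to0$.

For small $\tau_0$ and $\bar\zeta$, we thus have $y_{l_1}=2d+O(\eta)$ and $y_{l_1+l_2}=d+O(\eta)$. All norms lie in $[c_T/2,3T]$. Moreover,
$$\tau\sum_t\operatorname{dist}(y_t,\mathbb R_+d)\le C\eta,\tag{5.11}$$
where the sum runs over the points defined so far. The boundedly many points $u_s$ contribute only a multiple of $\tau$ to this sum.

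Both arcs lie in $\operatorname{int}K$, except for $y_l$. Indeed, (5.7) and (5.10) give
$$\begin{aligned}
y_{t+1}&=(1-\tau\rho a(y_t))y_t+\tau(\rho\varepsilon\|y_t\|d-\zeta_t')&&\text{if }\|y_t\|\ge8,\\
(1-\tau a(y_t))y_t&=y_{t+1}+\tau(\varepsilon\|y_t\|d+\zeta_t')&&\text{if }\|y_t\|\le\tfrac18.
\end{aligned}$$
For small $\bar\zeta$, the last term in each line lies in $\operatorname{int}K$. The claim follows by forward induction in the first range and by backward induction in the second. The remaining points are within $C\eta$ of the segment $[d/16,9d]\subset\operatorname{int}K$.

*Step 3: joining the arcs.* For $t=l_1+j$ with $0\le j\le l_2$, put
$$b_t:=s(1-s)(p_1+2^sp_2),\qquad s:=j/l_2,$$
where $p_1,p_2\in\mathbb R^n$ are to be chosen. On this range, run (5.10) from $y_{l_1}$ with $\nabla f(y)$ replaced by $y$. In this step, sums over $j$ run over $0\le j<l_2$.

Arrival at $y_{l_1+l_2}$ prescribes the value of
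$$\tau\sum_j(1-\tau)^{l_2-1-j}b_{l_1+j}.$$
This value is $O(\eta)$, since $(1-\tau)^{l_2}\to\frac12$. Summing the recursion also gives
$$\tau\sum_jy_{l_1+j}=y_{l_1}-y_{l_1+l_2}-\tau\sum_j(b_{l_1+j}+\zeta'_{l_1+j}).$$
By (5.11), we can therefore make the sum of all $k$ points parallel to $d$ by prescribing for $\tau\sum_jb_{l_1+j}$ a vector that is orthogonal to $d$ and of size $O(\eta)$.

These two requirements form a linear system for $(p_1,p_2)$ with a scalar $2\times2$ coefficient matrix. As $\tau\to0$, this matrix converges, up to positive row factors and the order of the rows, to the Gram matrix of $1$ and $2^s$ on $[0,1]$ with weight $s(1-s)$. That matrix is invertible. Hence $p_1$ and $p_2$ are $O(\eta)$ and depend continuously on $\zeta$.

The middle arc is thus within $C\eta$ of $[d,2d]$. It lies in $\operatorname{int}K$, at a fixed distance from $\partial K$, in a region where $\nabla f(y)=y$. So (5.10) holds throughout.

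Now (5.11) holds for the full sum, and $\tau\sum_ty_t=cd$. The middle arc contributes $1+O(\eta)$ to $c$, and the other points contribute at least $-C\eta$. Hence $c\ge\frac12$, and Lemma 5.5 gives $y\in C_k$ for small $\eta$.

Put $\nu_t:=0$ for $t<l$ and $\nu_{l+s}:=u_s-\tau\nabla f(u_s)-u_{s+1}$. These vectors do not depend on $\zeta$, and $\nu\in\mathcal N_{C_k}(y)$ because $C_k\subset K^k$.

*Step 4: separation of the points.* We may assume that $\|b_t+\zeta'_t\|\le\|y_t\|/8$. The vector $v:=\nabla f(y_t)+b_t+\zeta'_t$ then satisfies
$$\langle v,y_t\rangle\ge\tfrac58\kappa\|y_t\|^2,\qquad \|v\|\le\tfrac{11}8\kappa\|y_t\|.$$
For small $\tau$, it follows that
$$0<\|y_{t+1}-y_t\|\le3(\|y_t\|-\|y_{t+1}\|),\qquad t<l.\tag{5.12}$$

Let $Z:=\{0,u_1,\dots,u_{q-1}\}$. For $p\in Z$, let $\varrho(p)$ be its distance to the other members of the list $0,y_0,\dots,y_{k-1}$. We claim that $\varrho(p)\ge c_\eta$ for some $c_\eta>0$ independent of $\tau$ and $\zeta$.

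This is clear for $p=0$. Also $\|u_s-u_{s'}\|\ge(1-\beta)\|u_s\|$ for $s'\ne s$. It remains to separate the points $u_s\in\partial K$, $1\le s<q$, from the two curves of Step 1.

If $q>1$, the first curve is the segment $[2d,Td]\subset\operatorname{int}K$. The second curve lies in the planar sector between $u_0$ and $d$, and it enters $\operatorname{int}K$ immediately. By compactness of the set of possible $u_0$, its part with norm at least $\beta^{-1/2}\|u_0\|$ is uniformly separated from $\partial K$. Its remaining part is separated from $u_s$ because $\|u_s\|\ge\|u_0\|/\beta$. This proves the claim for small $\tau_0$ and $\bar\zeta$. Together with (5.12), it proves i).

*Step 5: the potential.* On the middle arc, $\|y_{t+1}-y_t\|\ge\tau/4$ and $\|b_{t+1}-b_t\|\le C\eta\tau$. By (5.12), Lemma 5.4 ii) applies to the points $y_0,\dots,y_l,0$ and the vectors $b_0,\dots,b_l,0$. It gives $H_1$ with $\operatorname{Lip}(\nabla H_1)\le C\eta$.

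The gradient $\nabla H_1$ vanishes at all these points except on the middle arc. There it is $O(\eta)$, and that arc is at a fixed distance from $\partial K$. Together with $\|u_s-u_{s'}\|\ge(1-\beta)\|u_s\|$, this shows that
$$\|\nabla H_1(p)\|\le C\eta\,\varrho(p),\qquad p\in Z.$$

Define
$$f_\zeta:=f+H_1-\langle\zeta_l,\cdot\rangle+H_2.$$
Here $H_2$ is given by Lemma 5.4 i) on $Z$, with radii $\varrho(p)/2$. We choose it so that $\nabla f_\zeta(0)=0$ and $\nabla f_\zeta(u_s)=\nabla f(u_s)-\zeta_{l+s}$ for $1\le s<q$. Then
$$\operatorname{Lip}(\nabla H_1)+\operatorname{Lip}(\nabla H_2)\le C\eta+C\bar\zeta/c_\eta\le\tfrac14.$$
Equation (5.9) follows from (5.10) for $t<l$, and from the definition of $\nu_t$ for $t\ge l$. This proves ii). ∎

It remains to pass from the cone $C_k$ to the actual constraints.

*Proof of Theorem 5.1 when $\operatorname{int}K\ne\emptyset$.* Let $\omega\ge4Sk_L$ be a constant to be chosen. Fix $\gamma<\tau_0/\omega$, and apply Lemma 5.7 with $\tau:=\omega\gamma$. Then $\gamma k\le S/\omega$, so Lemma 5.3 applies.

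For $R\ge1$, put
$$\hat y:=P_{X_k/R}(y(\zeta)+\nu),\qquad\hat\nu:=y(\zeta)+\nu-\hat y,\qquad x:=R\hat y.$$
Then $x\in X_k$ and $R\hat\nu\in\mathcal N_{X_k}(x)$. As $R\to\infty$, the sets $X_k/R$ decrease to $C_k$. Their projections converge pointwise and, being nonexpansive, uniformly on compact sets. Since $P_{C_k}(y+\nu)=y$, we obtain $\hat y-y\to0$ and $\hat\nu\to\nu$, uniformly in $\zeta$.

Consider the continuous map
$$(\zeta,\pi)\mapsto\Big(\Big(\frac{\nabla G(x_t)^\top\delta_t(x,\pi)}{\omega R}\Big)_t,\ P_\Pi\big(\pi-(\delta_{t+1}(x,\pi))_t\big)\Big).$$
For large $R$, the vectors in its first component have norm at most $CS^2/\omega^2$. This follows from (5.2) and the Lipschitz continuity of $G$, and $C$ depends only on the constraints. Choose $\omega$ so that this bound is at most $\bar\zeta$. This choice does not depend on $\gamma$. Brouwer's theorem then gives a fixed point $(\zeta,\pi)$ for each large $R$.

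By (5.9), at this fixed point
$$\hat y_{t+1}=\hat y_t-\tau\big(\nabla f_\zeta(\hat y_t)+\hat b_t+\zeta_t\big)-\hat\nu_t,\tag{5.13}$$
where $\max_t\|\hat b_t\|\to0$ as $R\to\infty$ with $\tau$ fixed.

By Lemma 5.7 i) and compactness, the points $0,y_0(\zeta),\dots,y_{k-1}(\zeta)$ are separated uniformly in $\zeta$. For large $R$, Lemma 5.4 i) therefore gives $H$ with
$$\nabla H(\hat y_t)=\hat b_t,\qquad \nabla H(0)=0,\qquad \operatorname{Lip}(\nabla H)\le\tfrac14.$$

Let every player have the cost $\omega R^2(f_\zeta+H)(x/R)$. This game belongs to $\mathcal F(\omega/4,\omega(\theta_0+1),0)$. Multiplying (5.13) by $R$ gives (5.4), and (5.3) holds at the fixed point. Lemma 5.3 yields a periodic orbit, whose primal points are distinct. ∎

## 6. Convergence under general constraints

### 6.1. Main result

By Corollary 5.2, a general constraint system has to be reformulated before (3.3) can converge globally. Theorem 4.1 shows what the reformulation should achieve: Lipschitz continuity and a direction satisfying (S). We obtain the first from a perspective transform [18], and the second from the classical exact penalty construction [12].

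Given $\mu$, $\theta$ and $B$, choose
$$R_0>\frac B\mu,\qquad p\ge\frac{B^2}{4\mu\min_j|g^j(0)|},\qquad c_i^j\ge\max_{\|u\|\le2R_0}\big\{\langle\nabla g_i^j(u),u\rangle-g_i^j(u)\big\}.$$
Let $\psi$ be a smooth convex nondecreasing function with $\psi=1$ on $[0,1]$, $\psi(s)\ge s/2$ and $\psi'\le1$. A symmetric mollification of $\max\{1,s-1\}$ of radius at most one has these properties. Player $i$ replaces $g_i^j$ by
$$\hat g_i^j(x^i):=a_i\big(g_i^j(x^i/a_i)+c_i^j\big)-c_i^j,\qquad a_i:=\psi(\|x^i\|/R_0).$$

In the *lifted game*, player 1 controls an additional scalar $y$ and has the cost $J_1(x)+py+\mu y^2/2$. The other costs are unchanged. The $m+1$ shared constraints are
$$\sum_i\hat g_i(x^i)-y1_m\le0,\qquad-y\le0.\tag{6.1}$$

**Theorem 6.1.** Let Assumptions 3.1 and 3.2 hold, and fix $\mu$, $\theta$ and $B$. There is $\bar\gamma>0$ such that, for every $\gamma\in(0,\bar\gamma)$ and every game in $\mathcal F(\mu,\theta,B)$, algorithm (3.3) applied to the lifted game satisfies $(x_t,y_t)\to(x^*,0)$ from every initial condition. Here $x^*$ is the v-GNE of the original game.

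**Remark 6.2.** Each agent evaluates $\nabla_{x^i}J_i$, $g_i$ and $\nabla g_i$ once per iteration. The method has no inner problem, line search or vanishing parameter. Its parameters use the a priori bounds (3.2), but not the initial condition.

### 6.2. Convergence analysis

*Proof of Theorem 6.1.* The function $\Gamma(u,a):=a(g_i^j(u/a)+c_i^j)$ is jointly convex for $a>0$. By the choice of $c_i^j$, it is nondecreasing in $a$ on the cone $\{\|u\|\le2R_0a\}$. This cone contains the epigraph of the convex function $a_i$. Hence $\hat g_i^j$ is convex.

The function $\hat g_i^j$ is also twice continuously differentiable. Its gradient is bounded, because $\|x^i/a_i\|\le2R_0$ and $\|\nabla a_i\|\le1/R_0$. It agrees with $g_i^j$ for $\|x^i\|\le R_0$.

Thus the constraints (6.1) are Lipschitz, and $(x,y)=(0,1)$ is a Slater point. All their recession functions equal $-1$ in the direction $(0,1)$, so (S) holds. The lifted pseudogradient $(F(x),p+\mu y)$ is $\mu$-strongly monotone and $\theta$-Lipschitz, and its norm at the Slater point is at most $B+p+\mu$. Theorem 4.1 therefore applies.

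By (3.2), $\hat g_i=g_i$ near $x^{i,*}$ and $p\ge\|\lambda_c^*\|_1$. Hence $(x^*,0)$ satisfies the KKT conditions of the lifted game with the multiplier $(\lambda_c^*,\,p-\|\lambda_c^*\|_1)$. It is therefore the unique v-GNE of that game. ∎

## 7. Partial-decision information setting

Suppose now that each agent $i$ keeps an estimate $\mathbf x^i\in\mathbb R^n$ of the joint action, whose $i$-th block is its own action. Let $\mathbf x:=\operatorname{col}\{\mathbf x^i\}$, and let $\mathcal R$ be the matrix that extracts the true actions, so that $\mathcal R\mathbf x=x$. Following [4, 13, 15], define
$$\mathbf F_a(\mathbf x):=\mathcal R^\top\operatorname{col}\{\nabla_{x^i}J_i(\mathbf x^i)\}+c(L_G\otimes I_n)\mathbf x,\qquad G_a(\mathbf x):=G(\mathcal R\mathbf x).$$
The partial-decision algorithm is (3.3) with $(x,F,G)$ replaced by $(\mathbf x,\mathbf F_a,G_a)$.

We use the following known facts [13, Section 7], [15, Lemma 3]. The algorithm has equilibria, and all of them satisfy $\mathbf x=\mathbf x^*:=1_N\otimes x^*$. The mapping $\mathbf F_a$ is Lipschitz continuous. Finally, there is $c_{\min}$, determined by the constants of the game and the graph, such that for each $c>c_{\min}$ some $\bar\mu>0$ satisfies
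$$\langle\mathbf x-\mathbf x^*,\mathbf F_a(\mathbf x)-\mathbf F_a(\mathbf x^*)\rangle\ge\bar\mu\|\mathbf x-\mathbf x^*\|^2\qquad\forall\mathbf x.\tag{7.1}$$

**Theorem 7.1.** Let Assumptions 3.1 and 3.2 hold, and consider a game in $\mathcal F(\mu,\theta,B)$.

i) Suppose that $g$ is Lipschitz and satisfies (S), and let $c>c_{\min}$. For all sufficiently small fixed stepsizes, $\mathbf x_t\to1_N\otimes x^*$ from every initial condition.

ii) For arbitrary $g$, the same holds for the lifted game with its own $c_{\min}$, and the limit is $1_N\otimes(x^*,0)$.

*Proof.* The proof of Theorem 4.1 uses strong monotonicity only between the current point and the equilibrium, so (7.1) suffices. The components of $G_a$ are convex, Lipschitz and twice continuously differentiable, and they are affine whenever those of $G$ are. Inequality (4.1) holds for $G_a$ with the direction $1_N\otimes d$, since $\mathcal R(1_N\otimes d)=d$.

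Steps 1–5 of that proof therefore apply, with $\ell$ computed on the ball of radius $2$ around $\mathbf x^*$. This proves i). Part ii) follows from i) and the proof of Theorem 6.1. ∎

## 8. Conclusion

For Lipschitz coupling constraints, the fixed-stepsize distributed primal-dual algorithm is globally convergent exactly when Slater's condition holds at infinity. For bounded feasible sets, it is globally convergent exactly when the constraints are affine. In both settings, failure is always witnessed by periodic orbits in potential games, on every connected graph and with or without correction steps. The criterion also yields a globally convergent fixed-stepsize algorithm for arbitrary smooth convex constraints.

Three questions remain open. The criterion for the unmodified algorithm does not cover non-Lipschitz constraints with an unbounded feasible set. The converse has been proved only under full-decision information. Finally, the game in Theorem 5.1 depends on the stepsize, although its constants do not, and we do not know whether a single game can always serve for all small stepsizes.

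## References

[1] K. J. Arrow, L. Hurwicz, and H. Uzawa, *Studies in Linear and Non-Linear Programming*, Stanford University Press, 1958.

[2] A. Auslender and J.-P. Crouzeix, Global regularity theorems, *Math. Oper. Res.*, 13 (1988), pp. 243–253.

[3] D. Azagra, E. Le Gruyer, and C. Mudarra, Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces, arXiv:1706.02235, 2017.

[4] M. Bianchi and S. Grammatico, Continuous-time fully distributed generalized Nash equilibrium seeking for multi-integrator agents, *Automatica*, 129 (2021), 109660.

[5] M. Bin, I. Notarnicola, and T. Parisini, Semiglobal exponential stability of the discrete-time Arrow-Hurwicz-Uzawa primal-dual algorithm for constrained optimization, *Math. Program.*, 208 (2024), pp. 629–660.

[6] J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, arXiv:2001.07999, 2020.

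[7] H. Brezis and L. Nirenberg, Positive solutions of nonlinear elliptic equations involving critical Sobolev exponents, *Comm. Pure Appl. Math.*, 36 (1983), pp. 437–477.

[8] S. Deng, Computable error bounds for convex inequality systems in reflexive Banach spaces, *SIAM J. Optim.*, 7 (1997), pp. 274–279.

[9] F. Facchinei and C. Kanzow, Generalized Nash equilibrium problems, *Ann. Oper. Res.*, 175 (2010), pp. 177–211.

[10] B. Goujaud, A. Dieuleveut, and A. Taylor, Counter-examples in first-order optimization: a constructive approach, arXiv:2303.10503, 2023.

[11] B. Goujaud, A. Taylor, and A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291, 2023.

[12] S.-P. Han and O. L. Mangasarian, Exact penalty functions in nonlinear programming, *Math. Program.*, 17 (1979), pp. 251–269.

[13] W. Li, L. Pavel, P. J. Antsaklis, and H. Lin, On the convergence of discrete-time primal-dual algorithm for distributed GNE seeking, arXiv:2611.34757, 2026.

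[14] A. Nedić and A. Ozdaglar, Subgradient methods for saddle-point problems, *J. Optim. Theory Appl.*, 142 (2009), pp. 205–228.

[15] L. Pavel, Distributed GNE seeking under partial-decision information over networks via a doubly-augmented operator splitting approach, *IEEE Trans. Automat. Control*, 65 (2020), pp. 1584–1597.

[16] G. Qu and N. Li, On the exponential stability of primal-dual gradient dynamics, arXiv:1803.01825, 2018.

[17] X. Ren, M. Bin, I. Notarnicola, and T. Parisini, An exponentially stable discrete-time primal-dual algorithm for distributed constrained optimization, *IEEE Trans. Automat. Control*, 2026.

[18] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[19] T. Tatarenko, P. Latafat, and A. Bemporad, A hierarchical variational inequality approach to generalized Nash equilibrium seeking with nonlinear shared constraints, arXiv:2611.10172, 2026.

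[20] P. Yi and L. Pavel, An operator splitting approach for distributed generalized Nash equilibria computation, *Automatica*, 102 (2019), pp. 111–121.
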